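# Joint selection of unconstrained pilot and final bandwidth matrices

Claude

*Autonomous unpublished manuscript*

## Summary

Smoothed cross-validation and plug-in selectors need a pilot bandwidth matrix, which in turn needs pilots of its own. We analyse a proposal that ends this regress: minimize, over both matrices at once, the $L_2$ distance between a normal-kernel estimator and a higher-order pilot estimator. Within a broad class of spherically symmetric pilot kernels, we determine exactly which ones make this selector asymptotically optimal. The sinc and Gaussian-based kernels fail for every sufficiently smooth density. An explicit kernel that vanishes at the origin succeeds for every bounded density with two square-integrable derivatives. It still does so for a class of mixing sequences with ties, without being told the effective sample size. For independent data in dimension $d$, with more than $\min(5d/2,\,4+d/2)$ square-integrable derivatives, its expected integrated squared error is smaller than that of the best deterministic bandwidth matrix, by an explicit term of order $1/n$. No selector does better at this order, in the local asymptotic minimax sense.

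*Key words:* double kernel method; integrated squared error; pilot bandwidth; second-order efficiency; smoothed cross-validation; unconstrained bandwidth matrices.

## 1. Introduction

An unconstrained bandwidth matrix lets a kernel density estimator follow structure lying in any direction, and the gain over diagonal matrices can be large (Wand & Jones 1993). Two leading ways of choosing this matrix are the plug-in method and smoothed cross-validation (Hall, Marron & Park 1992; Duong & Hazelton 2005). Both need a pilot estimator. Chacón & Duong (2010, 2012) showed how to give the pilot an unconstrained matrix too. That matrix is estimated with a further pilot, and the chain is stopped by a normal reference.

Remark 1 of Chacón & Duong (2012) leaves open a different approach: optimize both matrices together, by finding the closest pair of estimators. The idea comes from the double kernel method of Devroye (1989) and its two-bandwidth version in Berlinet & Devroye (1994). Jones (1998) and Abdous (1999) studied univariate $L_2$ versions. The difficulty is that two estimators can be close because they make the same errors. Here we find the exact condition on the pilot kernel that prevents this, in every dimension.

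A suitable kernel gives more than first-order optimality. Plug-in and cross-validation selectors estimate the best deterministic matrix, whereas the closest pair tracks the best matrix for the sample at hand. That the latter can be partly predicted, and that there is an efficiency bound for doing so, are univariate discoveries of Hall & Johnstone (1992), building on Hall & Marron (1987). Their selector relies on separately tuned estimates of density functionals. We obtain the bound for unconstrained matrices and show that one joint minimization attains it, with no pilot stages, reference density or penalty.

Section 2 sets out the benchmarks and the efficiency bound. Section 3 contains the main results on joint selection. Section 4 gives an explicit criterion and evaluates the constants. All proofs are in the Appendix.

## 2. Optimal bandwidth selection for the sample at hand

Let $X_1,\dots,X_n$ be $d$-variate observations with density $f$ and characteristic function $\varphi$. They are independent except in Theorem 4. The dimension is fixed, and $K$ is the standard normal density. For $H$ in the set $\mathcal F$ of symmetric positive-definite matrices, put $K_H(x)=|H|^{-1/2}K(H^{-1/2}x)$ and
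$$\hat f_H(x)=n^{-1}\sum_{i=1}^nK_H(x-X_i).$$
Write $R(g)=\int g^2$, $\mathrm{ISE}(H)=R(\hat f_H-f)$ and $\mathrm{MISE}(H)=\mathbb E\,\mathrm{ISE}(H)$. Let $H_{\rm MISE}$ minimize the MISE. Smoothness is measured by the following condition.

**(D$_s$)** The density $f$ is bounded and $\int|t|^{2s}|\varphi(t)|^2dt<\infty$.

Under (D$_2$), $n^{2/(d+4)}H_{\rm MISE}$ converges to the unique minimizer $C$ of the strictly convex function
$$A(B)=R(K)|B|^{-1/2}+\tfrac14\int\mathrm{tr}^2\{B\,\mathsf D^2f(x)\}\,dx,$$
where $\mathsf D^2f$ is the Hessian. At $C$ the two terms are in the ratio $4:d$. Hence
$$\frac{A(x^{2/(d+4)}C)}{A(C)}=e(x):=\frac{4x^{-d/(d+4)}+d\,x^{4/(d+4)}}{d+4},$$
which exceeds one unless $x=1$.

A selector $\tilde H$ is *asymptotically optimal* if $\mathrm{ISE}(\tilde H)/\inf_{\mathcal F}\mathrm{ISE}\to1$ almost surely. To distinguish between such selectors we use the regret
$$\mathrm{Reg}(\tilde H)=n\{\mathrm{ISE}(\tilde H)-\inf_{\mathcal F}\mathrm{ISE}\}.$$

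Data-based criteria are minimized over $\mathcal F_n=\{H:n^{-3}I\le H\le I\}$, and any measurable minimizer may be used. In particular, $\hat H_{\rm UCV}$ minimizes the unbiased cross-validation criterion
$$\mathrm{UCV}(H)=R(\hat f_H)-\frac{2}{n(n-1)}\sum_{i\ne j}K_H(X_i-X_j).$$

Give the symmetric matrices the inner product $\langle E,E'\rangle=\mathrm{tr}(EE')$. Let $Q$ and $Q_0$ be the Hessian operators at $C$ of $A(B)$ and of $R(K)|B|^{-1/2}$. Both are positive-definite. Let $Z$ be a centred normal random matrix with the covariance of $\mathsf D^2f(X_1)$, and define
$$\tau=\mathrm{tr}(Q^{-1}Q_0)>0,\qquad \omega=\tfrac12\mathbb E\langle Z,Q^{-1}Z\rangle .$$

For the efficiency bound, let $\mathcal U=\{u_0-\int u_0f:u_0\in C_c^\infty(\mathbb R^d)\}$. For $u\in\mathcal U$, write $\mathbb E_u$ and $\mathrm{Reg}_u$ for expectation and regret when the true density is $f(1+n^{-1/2}u)$.

**Theorem 1.** *Suppose that (D$_s$) holds with $s>2+d/2$.*

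*(i) The mean regrets satisfy*
$$\mathbb E\,\mathrm{Reg}(H_{\rm MISE})\to\omega+2^{-2-d/2}\tau R(f),\qquad \mathbb E\,\mathrm{Reg}(\hat H_{\rm UCV})\to\omega+\tau R(f).$$

*(ii) Every sequence of selectors $\tilde H$ satisfies*
$$\sup_{\mathcal I}\ \liminf_{n\to\infty}\ \max_{u\in\mathcal I}\ \mathbb E_u\,\mathrm{Reg}_u(\tilde H)\ge\omega,$$
*where the supremum is over finite subsets $\mathcal I$ of $\mathcal U$.*

Thus even exact knowledge of $H_{\rm MISE}$ leaves a gap to the lower bound. The next section closes it.

## 3. Joint selection of the pilot and final bandwidths

Let $\tilde f_G(x)=n^{-1}\sum_iL_G(x-X_i)$ be a pilot estimator with kernel $L$. The smoothed cross-validation (SCV) criterion is
$$n^{-1}R(K)|H|^{-1/2}+R(K_H*\tilde f_G-\tilde f_G).$$
Its second term tends to zero as $G$ grows, so it cannot usefully be minimized over $G$. We therefore take the closest-pair formulation:
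$$(\hat H,\hat G)=\operatorname*{argmin}_{H,G\in\mathcal F_n}\mathrm{CP}(H,G),\qquad \mathrm{CP}(H,G)=R(\hat f_H-\tilde f_G).\tag{1}$$

The extent to which the pilot can imitate the noise in $\hat f_H$ is measured by
$$\theta=\inf_{G\in\mathcal F}R(K-L_G)/R(K).$$
Letting $G$ grow shows that $\theta\le1$.

**Theorem 2.** *Suppose that (D$_2$) and the following condition hold.*

**(L)** *The Fourier transform of $L$ is $\ell(|t|^2)$. Here $\ell(u)=\nu([u,\infty))$ for a finite signed measure $\nu$ on $(0,\infty)$ with total mass one and $\int v^{d/2}|\nu|(dv)<\infty$. Moreover, one of the following holds:*

- *(finite order) $\ell(u)=1+bu^q+O(u^{q+1})$ as $u\downarrow0$, for some $b\neq0$ and integer $q\ge2$;*
- *(flat top) $\ell=1$ on $[0,1]$ and $\inf_{u\ge u_1}|1-\ell(u)|>0$ for every $u_1>1$. In this case set $b=0$.*

*Then $\theta>0$, and the following statements hold almost surely.*

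*(i) If $b\ge0$, then*
$$n^{2/(d+4)}\hat H\to\theta^{2/(d+4)}C,\qquad \mathrm{ISE}(\hat H)/\inf_{\mathcal F}\mathrm{ISE}\to e(\theta).$$

*(ii) If $b<0$ and (D$_{2q}$) holds, then $\liminf\mathrm{ISE}(\hat H)/\inf_{\mathcal F}\mathrm{ISE}>1$.*

*Consequently, $\hat H$ is asymptotically optimal for every density satisfying (D$_2$) if and only if*
$$b\ge0\quad\text{and}\quad 2\int KL_G\le R(L_G)\ \text{ for all }G\in\mathcal F.\tag{2}$$

The first condition in (2) stops the pilot from imitating the bias of $\hat f_H$, and the second stops it from imitating the noise. If either fails, the selector is suboptimal for every sufficiently smooth density.

Taking $G=g^2I$ and $g\to\infty$ in (2) gives the necessary condition
$$R(L)\ge2L(0).$$
This reverses the condition that Stone (1984) imposed on kernels for cross-validation. It excludes every kernel with $0\le\ell\le1$, for which $0<R(L)\le L(0)$. Examples are the sinc kernel, $2K-K*K$ and the Gaussian-based kernels of Wand & Schucany (1990).

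Two related ideas should be noted. Savchuk, Hart & Sheather (2010) considered kernels with a depressed centre in order to stabilize cross-validation. Lacour, Massart & Rivoirard (2017) and Varet *et al.* (2019) select a bandwidth by penalized comparison with a fixed overfitting estimator. The second condition in (2) says that the analogue of their minimal penalty is non-positive.

A slightly stronger condition gives second-order efficiency. Section 4.1 exhibits a kernel satisfying it in every dimension.

**Theorem 3.** *Suppose that (L), (D$_s$) and the following condition hold.*

**(P)** *The function $\ell$ has bounded support, $\ell=1$ on $[0,1]$, $\inf_{u>1}|1-\ell(u)|>0$, and $\sup_{G\in\mathcal F}\,2\int KL_G/R(L_G)<1$.*

*(i) If $s\ge2$, then $\mathbb E\,R(\tilde f_{\hat G}-f)=O(n^{-2s/(2s+d)})$.*

*(ii) If $s>\min(5d/2,\,4+d/2)$, then $\mathbb E_u\mathrm{Reg}_u(\hat H)\to\omega$ for every $u\in\mathcal U$, including $u=0$.*

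By part (i), the pilot tunes itself to the unknown smoothness. By part (ii), $\hat H$ attains the bound of Theorem 1. The smoothness required in (ii) exceeds $2+d/2$, so the two theorems can be combined.

**Corollary 1.** *Under the conditions of Theorem 3(ii),*
$$\begin{aligned}\mathbb E\,\mathrm{ISE}(\hat H)&=\min_{H\in\mathcal F}\mathrm{MISE}(H)-2^{-2-d/2}\tau R(f)\,n^{-1}+o(n^{-1})\\&=\mathbb E\,\mathrm{ISE}(\hat H_{\rm UCV})-\tau R(f)\,n^{-1}+o(n^{-1}).\end{aligned}$$
*Let $\tilde H$ be another selector and put $\Delta_n=n^{1/2}\|\tilde H-H_{\rm MISE}\|$. If $\Delta_n\to0$ in probability, then*
$$\liminf_{n\to\infty} n\{\mathbb E\,\mathrm{ISE}(\tilde H)-\mathbb E\,\mathrm{ISE}(\hat H)\}\ge2^{-2-d/2}\tau R(f).$$
*If $\Delta_n\to\infty$ in probability, the left-hand side is infinite.*

The two cases are separated by the relative rate $n^{-d/(2d+8)}$, which is that of cross-validation (Chacón & Duong 2013). All root-$n$ selectors, such as that of Jones, Marron & Park (1991), belong to the first case. The relative rate $n^{-2/(d+6)}$ given for SCV by Chacón & Duong (2012) lies in the first case for $d\le3$. An error of that exact order lies in the second for $d\ge4$.

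Theorem 2 makes no claim for densities rougher than (D$_2$). A safeguard extends first-order optimality to them.

**Corollary 2.** *Assume (L) and (P). Put $\hat H^\circ=\hat H$ if $\mathrm{UCV}(\hat H)\le\mathrm{UCV}(\hat H_{\rm UCV})+n^{-1}\log^5n$, and $\hat H^\circ=\hat H_{\rm UCV}$ otherwise. Then $\hat H^\circ$ is asymptotically optimal for every bounded density. Under the conditions of Theorem 3(ii), Corollary 1 also holds for $\hat H^\circ$.*

Unlike SCV, criterion (1) does not contain the variance formula $n^{-1}R(K)|H|^{-1/2}$. It can therefore remain valid when that formula is wrong.

**Theorem 4.** *Replace independence by the following condition.*

**(M)** *The sequence $(X_i)_{i\in\mathbb Z}$ is strictly stationary with marginal density $f$, and its $\beta$-mixing coefficients decay geometrically. For each $k\ge1$, the law of $X_k-X_0$ is absolutely continuous apart from a possible atom at zero.*

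*Put $\sigma=\sum_{k\in\mathbb Z}\mathbb P(X_k=X_0)$. Then Theorem 2 holds with $(n/\sigma)^{2/(d+4)}$ in place of $n^{2/(d+4)}$. In particular, under (D$_2$), (L) and (2), the unmodified selector $\hat H$ is asymptotically optimal. In contrast, if $n^{2/(d+4)}\tilde H\to C$ in probability, then $\mathrm{ISE}(\tilde H)/\inf_{\mathcal F}\mathrm{ISE}\to e(1/\sigma)$ in probability.*

Condition (M) covers stationary, geometrically ergodic Metropolis–Hastings chains with a proposal density. Sköld & Roberts (2003) identified the variance inflation for such chains and corrected a plug-in selector for it. Here no correction is needed.

## 4. Numerical results

### 4.1. An explicit criterion

Put $\alpha=2^{2/d}$, and let $\ell$ equal $1$ on $[0,1]$, $-1$ on $(1,\alpha]$ and $0$ beyond. Then $\nu=2\delta_1-\delta_\alpha$ and $L(0)=0$. For $d=1$ the kernel is
$$L(x)=(2\sin x-\sin2x)/(\pi x).$$

To verify (P), write $\kappa_H(t)=\exp(-t^\top Ht/2)$ and $S_G=\{t:t^\top Gt\le1\}$. Parseval's identity and a change of scale give
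$$\frac{2\int KL_G}{R(L_G)}=\frac{2}{\mathrm{vol}(S_G)}\int_{S_G}(\kappa_I-\kappa_I^\alpha)\,dt\le2\max_{0\le x\le1}(x-x^4)<0.95 .$$

Let $\varphi_n$ be the empirical characteristic function and $S'_G=2^{1/d}S_G$. Then
$$(2\pi)^d\,\mathrm{CP}(H,G)=\int_{S_G}(1-\kappa_H)^2|\varphi_n|^2dt+\int_{S_G'\setminus S_G}(1+\kappa_H)^2|\varphi_n|^2dt+\int_{\mathbb R^d\setminus S_G'}\kappa_H^2|\varphi_n|^2dt .$$
The first term is the SCV bias estimate with a sinc pilot, and resembles the truncated criterion of Chiu (1991). The last term reads the variance from the data. The middle term prevents the pilot from undersmoothing.

### 4.2. Size of the constants

The figures below evaluate the limits in the theorems and are not simulations. Finite-sample behaviour and the cost of the global minimization in (1) are not studied here.

For the sinc pilot with $d=1$, we have $\theta=\int\min(\kappa_1,1-\kappa_1)^2/\int\kappa_1^2\approx0.176$. The limiting loss of efficiency is about 18%.

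For a Metropolis–Hastings chain with acceptance rate $a$, Jensen's inequality gives $\sigma\ge(2-a)/a$. With $a=1/4$, using the independent-data target inflates the ISE by at least 36% for $d=2$ and 51% for $d=4$. The closest pair avoids this first-order loss.

For the standard normal density,
$$\langle E,QE\rangle=\frac{d+4}{d+2}\langle E,Q_0E\rangle=\frac{(d+4)R(f)}{16}\{\mathrm{tr}^2E+2\,\mathrm{tr}(E^2)\}.$$
Hence $\tau=d(d+1)(d+2)/(2d+8)$. With $\varrho=(4/3)^{d/2}$,
$$\frac{\omega}{R(f)}=\frac1{d+4}\left[\frac8{d+2}\left\{\frac{(4d+2)\varrho}9-\frac d4\right\}+\frac{4(d-1)(d+2)\varrho}9\right].$$
The limiting mean regrets, divided by $R(f)$, are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| Closest pair (and lower bound) | 0.28 | 0.72 | 1.35 | 2.20 |
| $H_{\rm MISE}$ | 0.38 | 0.97 | 1.73 | 2.67 |
| Cross-validation | 0.88 | 2.72 | 5.64 | 9.70 |

## Appendix: Proofs

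Frequency integrals are taken with respect to $(2\pi)^{-d}dt$. The corresponding $L_2$ and $L_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$; for matrices, $\|\cdot\|$ is the spectral norm. The symbol $\lesssim$ hides constants that do not depend on $n$, the sample or the bandwidths. Put
$$h=n^{-1/(d+4)},\qquad \varepsilon=h^2n^{-1/2}=h^{4+d/2}=n^{-1}h^{-d/2},$$
and let $\lambda_G(t)=\ell(t^\top Gt)$ and $\xi=\varphi_n-\varphi$.

For a real, even, bounded and integrable weight $m$ with inverse Fourier transform $\mu$, define
$$\Lambda(m)=\int m\,\mathrm{Re}(\xi\bar\varphi)=n^{-1}\sum_i\{\mu*f(X_i)-\mathbb E\,\mu*f(X_1)\},$$
$$U(m)=n^{-2}\sum_{i\ne j}g_m(X_i,X_j),\qquad g_m(x,y)=\mu(x-y)-\mu*f(x)-\mu*f(y)+\int m|\varphi|^2 .$$
The kernel $g_m$ is symmetric and degenerate. Separating the diagonal terms gives
$$\int m|\xi|^2=n^{-1}\!\int m+U(m)+r(m),\qquad |r(m)|\le3n^{-1}\|m\varphi\|_1\lesssim n^{-1}\|m\|.\tag{3}$$

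Fix a compact convex neighbourhood $\mathcal B\subset\mathcal F$ of $C$. For $B\in\mathcal B$, a dot or $\partial$ denotes differentiation in $B$ along a symmetric matrix $E$ with $\|E\|\le1$. Thus $\dot\kappa=-\frac12h^2(t^\top Et)\kappa$ for $\kappa=\kappa_{h^2B}$.

Call *basic* the functions $\kappa_H$ and $\lambda_G$ with $H,G\in\mathcal F_n$, together with the first and second derivatives of $\kappa_{h^2B}$. The derivatives are omitted when (D$_2$) is not assumed. Let $\mathcal M_n$ consist of linear combinations, with coefficients in $[-4,4]$, of at most four terms, each a basic function or a product of two.

**Lemma 1.** *If $f$ is bounded and (L) holds, there are events $\Omega_n$ with $\mathbb P(\Omega_n^c)\lesssim n^{-3d-3}$ on which, for all $m\in\mathcal M_n$,*
$$|\Lambda(m)|\lesssim\log n\,\{n^{-1/2}\|m\varphi\|+n^{-1}\|m\|+n^{-2}\},$$
$$|U(m)|\lesssim\log^2n\,\{n^{-1}\|m\|+n^{-2}\|m\|_1+n^{-2}\}.$$

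*Proof.* The variable $\mu*f(X_1)$ has variance at most $\|f\|_\infty\|m\varphi\|^2$ and modulus at most $\|m\|\,\|\varphi\|$. Bernstein's inequality therefore controls $\Lambda(m)$.

For $U(m)$ we use a consequence of the exponential inequality for degenerate $U$-statistics (Giné, Latała & Zinn 2000; Houdré & Reynaud-Bouret 2003). If $g$ is symmetric and degenerate, and $\sup_y\mathbb Eg(y,X_1)^2\le v^2$, then for an absolute constant $c$ and all $x\ge1$,
$$\mathbb P\Big\{\Big|\sum_{i\ne j}g(X_i,X_j)\Big|>cx^2(nv+\|g\|_\infty)\Big\}\le ce^{-x}.\tag{4}$$
For $g_m$ we may take $v=2\|f\|_\infty^{1/2}\|m\|$, and $\|g_m\|_\infty\le4\|m\|_1$. So for each fixed $m$ the stated bounds fail with probability below any prescribed power of $1/n$.

The basic functions are uniformly bounded. They are also Lipschitz in their parameters, as elements of $L_1$, with a constant polynomial in $n$. For $\lambda_G$ this follows from
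$$\|\lambda_G-\lambda_{G'}\|_1\le\mathrm{vol}(S_G\triangle S_{G'})\int v^{d/2}|\nu|(dv).$$
Hence $\mathcal M_n$ has an $n^{-4}$-net in $L_1$ of polynomial size, to which we apply a union bound. The bounds extend to $\mathcal M_n$ because $|\Lambda(m)|+|U(m)|\le6\|m\|_1$ and $\|m\|^2\lesssim\|m\|_1$ for bounded weights. □

From now on, $o(1)$ terms on $\Omega_n$ are uniform over that event. By the Borel–Cantelli lemma, $\Omega_n$ occurs for all large $n$ almost surely. For matrices in $\mathcal F_n$, both estimators have ISE $O(n^{3d/2})$. Hence $\Omega_n^c$ contributes $o(1)$ to the second moment of their regrets.

Under (D$_2$), suppose that every term of $m\in\mathcal M_n$ contains a derivative. Then $|m|\lesssim h^2|t|^2$ and $\|m\|^2+\|m\|_1\lesssim h^{-d}$, so on $\Omega_n$
$$|\Lambda(m)|+|U(m)|+|r(m)|\lesssim\varepsilon\log^2n=o(h^4).\tag{5}$$

We also use the identities
$$\mathrm{ISE}(H)=\|(1-\kappa_H)\varphi\|^2-2\Lambda(\kappa_H-\kappa_H^2)+\int\kappa_H^2|\xi|^2,\tag{6}$$
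$$\mathrm{UCV}(H)=\mathrm{ISE}(H)-R(f)-2\Lambda(\kappa_H)-\frac{2n}{n-1}U(\kappa_H).\tag{7}$$
The deterministic counterparts of ISE and CP are
$$M(H)=n^{-1}\|\kappa_H\|^2+\|(1-\kappa_H)\varphi\|^2,$$
$$M(H,G)=n^{-1}\|\kappa_H-\lambda_G\|^2+\|(\kappa_H-\lambda_G)\varphi\|^2 .$$

**Lemma 2.** *Suppose that $f$ is bounded and (L) holds.*

*(a) For $H,G\in\mathcal F_n$, both $M(H)$ and $M(H,G)$ are $\gtrsim\|H\|^2+n^{-1}|H|^{-1/2}\gtrsim h^4$. In the finite-order case, also $M(H,G)\gtrsim\|G\|^{2q}$.*

*(b) On $\Omega_n$, uniformly over matrices in $\mathcal F_n$,*
$$\mathrm{ISE}(H)=M(H)\{1+o(1)\},\qquad \mathrm{CP}(H,G)=M(H,G)\{1+o(1)\},$$
$$\mathrm{UCV}(H)-\mathrm{UCV}(H')=M(H)-M(H')+o\{M(H)+M(H')\}.$$

*(c) For large $n$ and $H\notin\mathcal F_n$, $\mathrm{MISE}(H)\gtrsim1$, and $\mathrm{ISE}(H)\gtrsim1$ on $\Omega_n$.*

*Proof.* (a) Let $\rho(G)=\int\kappa_I\lambda_G/(\|\kappa_I\|\,\|\lambda_G\|)$. This function is continuous on $\mathcal F$. It satisfies $|\rho|<1$, because $\ell(u)=1+O(u^2)$ prevents $\lambda_G$ from being proportional to $\kappa_I$.

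Moreover, $\rho(G)\to0$ when an eigenvalue of $G$ tends to $0$ or $\infty$. To see this, approximate $\kappa_I$ and $\lambda_I$ in $L_2$ by bounded functions with bounded support. For these, the normalized inner product is $\lesssim\prod_j\min(g_j,g_j^{-1})^{1/4}$, where the $g_j$ are the eigenvalues of $G$. Thus $\sup|\rho|<1$. By projection and a change of variables,
$$\|\kappa_H-\lambda_G\|^2\ge\{1-\rho(H^{-1/2}GH^{-1/2})^2\}R(K)|H|^{-1/2}.\tag{8}$$
This bounds the first term of $M(H,G)$ and shows that $\theta>0$.

For the second term, take $a\le1$ so small that $|\varphi(t)|\ge1/2$ for $|t|\le a$. In the finite-order case, for $|y|\le1$,
$$(\kappa_H-\lambda_G)(ay)=-\tfrac12a^2y^\top Hy-ba^{2q}(y^\top Gy)^q+O(a^4\|H\|+a^{2q+2}\|G\|^q).$$
The two polynomials are homogeneous of different degrees. The $L_2$ norm of their sum on the unit ball is therefore at least $c(a^2\|H\|+a^{2q}\|G\|^q)$, with $c$ independent of $a$. For a small fixed $a$ this dominates the remainder. In the flat-top case, and for $M(H)$, the terms in $G$ are absent. Finally, $\|H\|^2+n^{-1}\|H\|^{-d/2}\gtrsim h^4$.

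(b) Put $m=(\kappa_H-\lambda_G)^2$ and $M=M(H,G)$. Then $\mathrm{CP}-M=2\Lambda(m)+U(m)+r(m)$, while $\|m\|^2\lesssim\|m\|_1\le nM$ and $\|m\varphi\|^2\lesssim M$. By Lemma 1,
$$|\mathrm{CP}-M|\lesssim\log^2n\,\{(M/n)^{1/2}+M/n+n^{-2}\}.\tag{9}$$
This is $o(M)$ because $nM\gtrsim h^{-d}$. The same calculation applies to (6), and to (7) with $m=\kappa_H-\kappa_{H'}$.

(c) If $H\le I$ and $H\notin\mathcal F_n$, positivity of $K$ gives $R(\hat f_H)\ge n^{-1}R(K)|H|^{-1/2}\gtrsim n^{1/2}$. If $\|H\|>1$, then $(1-\kappa_H)\varphi$ has norm $\gtrsim1$ on $\{|t|\le a\}$. On that ball the norm of $\kappa_H\xi$ is $\lesssim\|\kappa_I\xi\|$, which is $o(1)$ on $\Omega_n$. The claim for the MISE follows by taking expectations. □

Under (D$_2$), dominated convergence gives $h^{-4}M(h^2B)\to A(B)$ locally uniformly. Also $|\mathrm{MISE}-M|\le R(f)/n$. By Lemma 2, $h^{-2}H_{\rm MISE}\to C$. On $\Omega_n$ the same limit holds for every matrix that minimizes ISE or UCV to within $o(h^4)$.

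Put $J(B)=h^{-4}\mathrm{ISE}(h^2B)$, let $B_*$ minimize $J$, and define $W(B)=h^{-d/2}\nabla J(B)$. Thus $\langle E,W(B)\rangle=\varepsilon^{-1}\partial\,\mathrm{ISE}(h^2B)$.

**Lemma 3.** *Under (D$_2$), on $\Omega_n$, every $B=C+o(1)$ satisfies*
$$W(B)=h^{-d/2}\{Q+o(1)\}(B-B_*),\qquad \mathrm{Reg}(h^2B)=\{\tfrac12+o(1)\}\langle W(B),Q^{-1}W(B)\rangle .$$

*Proof.* The Hessian of $h^{-4}M(h^2B)$ converges to that of $A$ uniformly on $\mathcal B$, by dominated convergence. By (3), (5) and (6), so does the Hessian of $J$. Now apply Taylor's theorem at $B_*=C+o(1)$, using $\nabla J(B_*)=0$ and $nh^4=h^{-d}$. □

**Proof of Theorem 1.** Call a random quantity *negligible* if its product with the indicator of $\Omega_n$ tends to zero in $L_4(\mathbb P)$.

Since $s>2+d/2$, we have $\int|t|^2|\varphi|<\infty$, so $\mathsf D^2f$ is bounded. Put
$$Z_n=n^{-1/2}\sum_i\{\mathsf D^2f(X_i)-\mathbb E\,\mathsf D^2f(X_1)\}.$$
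Then $\langle E,Z_n\rangle=-n^{1/2}\int(t^\top Et)\,\mathrm{Re}(\xi\bar\varphi)$. Uniformly on $\mathcal B$,
$$|2\varepsilon^{-1}\Lambda(\dot\kappa)-\langle E,Z_n\rangle|+\varepsilon^{-1}|\Lambda\{(1-\kappa)\dot\kappa\}|\lesssim\int|t|^2\min(1,h^2|t|^2)\,|\varphi|\,|n^{1/2}\xi|.\tag{10}$$
Because $\sup_t\mathbb E|n^{1/2}\xi(t)|^4\lesssim1$, Minkowski's inequality and dominated convergence show that the right side is negligible.

(i) At $B_0=h^{-2}H_{\rm MISE}$ the mean of $\partial\,\mathrm{ISE}$ is zero. By (3) and (6),
$$\partial\,\mathrm{ISE}=2\Lambda(\dot\kappa)-4\Lambda\{(1-\kappa)\dot\kappa\}+U(2\kappa\dot\kappa)+O(h^2/n).$$
Hence $W(B_0)-Z_n-Y_n$ is negligible, where $\langle E,Y_n\rangle=\varepsilon^{-1}U(2\kappa\dot\kappa)$ at $B_0$.

At $B_1=h^{-2}\hat H_{\rm UCV}$, stationarity and (7) give
$$\partial\,\mathrm{ISE}=2\Lambda(\dot\kappa)+\frac n{n-1}U(2\dot\kappa).$$
By (5), $W(B_0)$ and $W(B_1)$ are $O(\log^2n)$ on $\Omega_n$. Lemma 3 then gives $B_1-B_0=O(h^{d/2}\log^2n)$. The difference between $\dot\kappa$ at $B_1$ and at $B_0$ therefore has $L_2$ norm $O(\log^2n)$, and by Lemma 1 it changes $U$ by $o(\varepsilon)$. Hence $W(B_1)-Z_n-Y_n'$ is negligible, where $\langle E,Y_n'\rangle=\varepsilon^{-1}U(2\dot\kappa)$ at $B_0$.

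By degeneracy, $Y_n$ and $Y_n'$ are centred and uncorrelated with $Z_n$. All three have bounded fourth moments, the first two by integrating (4).

Each of the two weights has the form $m_n(ht)$, where $m_n$ converges to some $m_\infty$ in the Schwartz space. For such a weight $\mu*f$ is uniformly bounded. The density of $X_1-X_2$ is bounded and continuous, with value $R(f)$ at zero. Thus $h^d\,\mathbb Eg_m(X_1,X_2)^2\to R(f)\|m_\infty\|^2$, and
$$\varepsilon^{-2}\mathrm{var}\,U(m)\to2R(f)\|m_\infty\|^2 .$$

For $Y_n'$ we have $\|m_\infty\|^2=\int(t^\top Et)^2e^{-t^\top Ct}=\langle E,Q_0E\rangle$, by differentiating $\int e^{-t^\top Bt}=R(K)|B|^{-1/2}$ twice. For $Y_n$ we have $\|m_\infty\|^2=\int(t^\top Et)^2e^{-2t^\top Ct}=2^{-2-d/2}\langle E,Q_0E\rangle$. Taking expectations in Lemma 3 proves (i).

(ii) Use a subscript $u$ for quantities defined from the density $f(1+n^{-1/2}u)$. Let $\chi$ be the Fourier transform of $uf$. Since $uf$ has $s$ square-integrable derivatives, $\int|t|^2|\chi|<\infty$. Up to a term not depending on $H$,
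$$\mathrm{ISE}_u(H)-\mathrm{ISE}(H)=-2n^{-1/2}\int\kappa_H\,\mathrm{Re}(\varphi_n\bar\chi).$$
The second derivatives of this expression in $B$ are $O(\varepsilon)$. Also $|\mathrm{ISE}_u^{1/2}-\mathrm{ISE}^{1/2}|\lesssim n^{-1/2}=o(h^2)$ on all of $\mathcal F$. So Lemma 3 holds for $W_u$ and $\mathrm{Reg}_u$. Differentiating once gives
$$W_u(B)=W(B)-a_u+\eta_n(B),\qquad a_u=\int u(x)f(x)\,\mathsf D^2f(x)\,dx,\tag{11}$$
where
$$\sup_{\mathcal B}\|\eta_n\|\lesssim\int|t|^2\{\min(1,h^2|t|^2)+|\xi|\}|\chi|$$
is negligible. The likelihood ratio $\prod_i\{1+n^{-1/2}u(X_i)\}$ has bounded moments of every order. Convergence in probability under $f$ therefore transfers to the perturbed density.

Given $\tilde H=h^2\tilde B$, put $T=h^{-d/2}Q(\tilde B-B_*)$ on $\Omega_n$, and $T=0$ otherwise. This statistic does not depend on $u$. Fix $x>0$. On $\Omega_n\cap\{\mathrm{Reg}_u(\tilde H)\le x\}$ we have $\tilde B=C+o(1)$ and $W_u(\tilde B)=O(1)$. By (11), $W_u(B_*)=-a_u+o_P(1)$. Lemma 3 then gives $W_u(\tilde B)=T-a_u+o_P(1)$ on that event. Consequently,
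$$\mathbb E_u\mathrm{Reg}_u(\tilde H)\ge\mathbb E_u\,l_x(T-a_u)-o(1),\qquad l_x(z)=\min\{\tfrac12\langle z,Q^{-1}z\rangle,x\}.$$

Consider the linear functional $\Psi(g)=\int g\,\mathsf D^2f\,dx$. The standardized error of the estimator $\Psi(f)+n^{-1/2}T$ is $T-a_u$. The tangent space $\mathcal U$ is dense in the centred functions of $L_2(f)$, so the efficient influence function has the covariance of $Z$. The loss $l_x$ is subconvex. The local asymptotic minimax theorem (van der Vaart 1998, theorem 25.21) therefore states that
$$\sup_{\mathcal I}\liminf_n\max_{u\in\mathcal I}\mathbb E_u\,l_x(T-a_u)\ge\mathbb E\,l_x(Z).$$
Let $x\to\infty$. □

**Proof of Theorem 2.** Define
$$A_\theta(B)=\theta R(K)|B|^{-1/2}+\tfrac14\int(t^\top Bt)^2|\varphi|^2 .$$
By scaling, its unique minimizer is $\theta^{2/(d+4)}C$. When $b<0$, define also
$$A_-(B)=R(K)|B|^{-1/2}+\inf_{\Gamma\ge0}\int\{\tfrac12t^\top Bt+b(t^\top\Gamma t)^q\}^2|\varphi|^2 .$$
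Put $A_*=A_\theta$ if $b\ge0$, and $A_*=\min(A_\theta,A_-)$ if $b<0$.

*Upper bound.* Take $H=h^2B$ and $G=h^2B^{1/2}G_1B^{1/2}$ with $G_1$ fixed. Since $|1-\ell(u)|\lesssim\min(u,u^2)$, dominated convergence gives
$$h^{-4}M(H,G)\to R(K-L_{G_1})|B|^{-1/2}+\tfrac14\int(t^\top Bt)^2|\varphi|^2.$$
When $b<0$, take also $G=h^{2/q}\Gamma$ with $\Gamma\in\mathcal F$. Then $\|\lambda_G\|^2=o(h^{-d})$. By (D$_{2q}$), $h^{-4}M(H,G)$ converges to the expression minimized in $A_-(B)$, which is continuous in $\Gamma$. Together these give $\limsup h^{-4}\min M(H,G)\le\inf A_*$.

*Lower bound.* Take any sequence of samples in $\Omega_n$. By Lemma 2(b), $\limsup h^{-4}M(\hat H,\hat G)\le\inf A_*$. By Lemma 2(a), every subsequence has a further subsequence along which $h^{-2}\hat H\to B\in\mathcal F$ and $\hat G\to G_\infty\ge0$. In the finite-order case we may also assume that $h^{-2/q}\hat G\to\Gamma\ge0$. We claim that
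$$\liminf h^{-4}M(\hat H,\hat G)\ge A_*(B).$$
The first term of $M(\hat H,\hat G)$ is at least $n^{-1}\theta R(K)|\hat H|^{-1/2}$. To the second we apply Fatou's lemma.

In the flat-top case, $h^{-2}|\kappa_{\hat H}-\lambda_{\hat G}|$ tends to $\frac12t^\top Bt$ where $t^\top G_\infty t<1$, and to infinity where $t^\top G_\infty t>1$. The remaining set is null, so the lower limit is at least $A_\theta(B)$.

In the finite-order case the pointwise limit is $|\frac12t^\top Bt+b(t^\top\Gamma t)^q|$. If $b>0$ or $\Gamma=0$, this again gives $A_\theta(B)$. If $b<0$ and $\Gamma\ne0$, then $\|\hat H^{-1/2}\hat G\hat H^{-1/2}\|\to\infty$. The factor in braces in (8) tends to one, and the lower limit is at least $A_-(B)$. This proves the claim.

*Conclusion.* Every limit point $B$ minimizes $A_*$. By Lemma 2, the ISE ratio tends to $A(B)/A(C)$ along the corresponding subsequence. This proves (i).

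For (ii) it suffices to show that $C$ does not minimize $A_*$. Taking $\Gamma$ to be a small multiple of $I$ shows that $A_-(C)<A(C)$. Suppose that $C$ is a minimizer. If $A_*(C)=A_\theta(C)$, then $\theta<1$ and $C$ minimizes $A_\theta$, which is false.

Otherwise $C$ minimizes $A_-$. By homogeneity,
$$A(xC)=x^{-d/2}v+x^2w,\qquad A_-(xC)=x^{-d/2}v+x^2w_-,$$
for constants $v$ and $w_-<w$. These two functions cannot both be stationary at $x=1$, a contradiction.

The final assertion follows because the second condition in (2) is equivalent to $\theta=1$. □

**Proof of Theorem 3.** Condition (P) implies (2). By the previous proof, $\hat B=h^{-2}\hat H=C+o(1)$ on $\Omega_n$. We work on that event and write $\kappa=\kappa_{\hat H}$.

(i) Put $\delta=n^{-2s/(2s+d)}$, $G_0=n^{-2/(2s+d)}I$ and
$$N(G)=n^{-1}\|\lambda_G\|^2+\|(1-\lambda_G)\varphi\|^2.$$
Then $N(G_0)\lesssim\delta$. Define
$$m_G=\lambda_G^2-2\kappa\lambda_G,\qquad w_G=(1-\lambda_G)^2-2(1-\kappa)(1-\lambda_G).$$
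Since $m_G-w_G=1-2\kappa$, the weight $m=m_{\hat G}-m_{G_0}$ also equals $w_{\hat G}-w_{G_0}$. By the definition of $\hat G$,
$$0\ge\mathrm{CP}(\hat H,\hat G)-\mathrm{CP}(\hat H,G_0)=n^{-1}\!\int m+\int m|\varphi|^2+2\Lambda(m)+U(m)+r(m).\tag{12}$$

By (P) and a change of variables, $\|\lambda_G\|^2\lesssim\int m_G\le\|m_G\|_1\lesssim\|\lambda_G\|^2$.

Next, $|1-\lambda_G|$ is either zero or at least some $c_0>0$. Hence $|w_G|\lesssim(1-\lambda_G)^2$, and $w_G\ge\frac12(1-\lambda_G)^2$ wherever $1-\kappa\le c_0/4$. That region contains a ball of radius $\gtrsim1/h$. Outside the ball, the integral of $|\varphi|^2$ is $\lesssim h^{2s}\le\delta$.

The first two terms on the right of (12) therefore sum to at least $cN(\hat G)-O(\delta)$, for some $c>0$. With $N=N(\hat G)+\delta$, we also have $\|m\|_1\lesssim nN$ and $\|m\varphi\|^2\lesssim N$. As in (9), the other three terms are $o(N)$, because $n\delta$ is a positive power of $n$. Thus
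$$N(\hat G)\lesssim\delta\quad\text{on }\Omega_n.\tag{13}$$
By (3) and Lemma 1,
$$R(\tilde f_{\hat G}-f)\le2\|(1-\lambda_{\hat G})\varphi\|^2+2\|\lambda_{\hat G}\xi\|^2\lesssim\delta.$$
The contribution of $\Omega_n^c$ to the expectation is $o(1/n)$.

(ii) Write $\lambda=\lambda_{\hat G}$. Up to a term not depending on $H$, the difference $\mathrm{CP}(H,\hat G)-\mathrm{ISE}(H)$ equals $-2\int\hat f_H(\tilde f_{\hat G}-f)\,dx$. Stationarity of CP in $H$ gives, at $\hat B$,
$$\partial\,\mathrm{ISE}=2\Lambda(\dot\kappa)-4\Lambda\{(1-\lambda)\dot\kappa\}-2\int\dot\kappa(1-\lambda)|\varphi|^2+2\int\dot\kappa\lambda|\xi|^2 .\tag{14}$$
We show that the last three terms, divided by $\varepsilon$, are negligible.

For the second term, split the integral at $|t|=\log n$. By (13) and the Cauchy–Schwarz inequality, its ratio to $\varepsilon$ is
$$\lesssim\delta^{1/2}\log^2n\,\Big(\int_{|t|\le\log n}n|\xi|^2\Big)^{1/2}+\int_{|t|>\log n}|t|^2|\varphi|\,|n^{1/2}\xi| .$$
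Both parts tend to zero in $L_4(\mathbb P)$ by Minkowski's inequality.

For the third term, Hölder's inequality, (P) and (13) give the bound
$$h^2\int_{\{\lambda\ne1\}}|t|^2|\varphi|^2\lesssim h^2\delta^{1-1/s}.$$
This is $o(\varepsilon)$ because $s>2+d/2$.

For the fourth term, put $V=|\hat G|^{-1/2}$. By (13), $V\lesssim n^{d/(2s+d)}$. Since $\hat G\le I$, the support of $\lambda$ has both volume and radius $\lesssim V$. Therefore
$$\|\dot\kappa\lambda\|_1\lesssim\min(V,h^2V^3).$$
Now $V=o(h^{-d/2})$ if $s>4+d/2$, and $h^2V^3=o(h^{-d/2})$ if $s>5d/2$. In either case, (3) and Lemma 1 show that the fourth term is $o(\varepsilon)$.

By (10) and (14), $W(\hat B)-Z_n$ is negligible. By (11), so is $W_u(\hat B)-(Z_n-a_u)$. Under the perturbed density, $Z_n-a_u$ converges in distribution to $Z$. Lemma 3 shows that $\mathrm{Reg}_u(\hat H)$ converges in distribution to $\frac12\langle Z,Q^{-1}Z\rangle$.

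The regret has bounded second moments under $f$. Hölder's inequality with the likelihood ratio gives bounded moments of order $3/2$ under the perturbed density. Hence the means converge. □

**Proof of Corollary 1.** The two expansions follow by subtracting the mean regrets in Theorems 1 and 3.

Note that $\Delta_n=h^{-d/2}\|h^{-2}\tilde H-B_0\|$. If $\Delta_n\to0$ in probability, Lemma 3 gives $\mathrm{Reg}(\tilde H)=\mathrm{Reg}(H_{\rm MISE})+o_P(1)$. The first regret is non-negative and the second is uniformly integrable. Thus $\liminf\mathbb E\,\mathrm{Reg}(\tilde H)\ge\lim\mathbb E\,\mathrm{Reg}(H_{\rm MISE})$.

On $\Omega_n\cap\{\mathrm{Reg}(\tilde H)\le x\}$, Lemmas 2 and 3 give $\Delta_n\lesssim x^{1/2}+\|W(B_0)\|$. So $\Delta_n\to\infty$ in probability forces $\mathrm{Reg}(\tilde H)\to\infty$ in probability. □

**Proof of Corollary 2.** The matrix $\hat H^\circ$ minimizes UCV to within $o(h^4)$, so Lemma 2 gives asymptotic optimality.

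Under the conditions of Theorem 3(ii), (5) and the bounds for (14) give $W(\hat B)=O(\log^2n)$ on $\Omega_n$. Hence $\hat B-B_1=O(h^{d/2}\log^2n)$. By (5) and (7), the Hessian of $\mathrm{UCV}(h^2B)$ is $O(h^4)$ on $\mathcal B$. It follows that
$$\mathrm{UCV}(\hat H)-\mathrm{UCV}(\hat H_{\rm UCV})\lesssim n^{-1}\log^4n.$$
So $\hat H^\circ=\hat H$ on $\Omega_n$ for all large $n$. □

**Proof of Theorem 4.** The proof of Theorem 2 uses independence only through the statements about ISE and CP in Lemma 2. We establish these with $\sigma/n$ in place of $1/n$ in $M(H)$ and $M(H,G)$. Write $M$ for either function.

Define
$$\sigma(t)=\sum_{k\in\mathbb Z}\{\mathbb Ee^{it^\top(X_k-X_0)}-|\varphi(t)|^2\}.$$
For $k\neq0$, the $k$th term is bounded by twice the mixing coefficient $\beta(|k|)$, so the series converges uniformly. By (M) and the Riemann–Lebesgue lemma, $\sigma(t)\to\sigma<\infty$ as $|t|\to\infty$. Also, uniformly in $t$,
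$$\mathbb E\Big|\sum_{j=1}^l\{e^{it^\top X_j}-\varphi(t)\}\Big|^2=l\{\sigma(t)+o(1)\}\qquad(l\to\infty).\tag{15}$$

Divide the sample into alternating blocks of lengths $l_1=\lfloor\log^3n\rfloor$ and $l_2=\lfloor\log^2n\rfloor$, leaving fewer than $2l_1$ observations. Write $\xi=\xi_1+\xi_2+\xi_3$ for the contributions of the long blocks, the short blocks and the remainder. By the coupling lemma of Berbee (1979), each family of blocks equals a family of independent blocks with the same laws, outside an event of probability at most $n\beta(l_2)$. This probability is smaller than any power of $1/n$.

Apply the proof of Lemma 1 to each independent family, treating a block as one observation. By the triangle inequality, the standard deviations and suprema used there increase by at most a factor $l_1^2$. So Lemma 1 holds, with a higher power of $\log n$, for the linear terms and for the between-block part of $\int m|\xi_j|^2$, $j=1,2$. The remainder contributes $O(l_1\|m\|/n)$ to $\Lambda(m)$.

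The within-block part of $\int m|\xi_j|^2$ is a sum of at most $n$ independent terms, each bounded by $4l_1^2n^{-2}\|m\|_1$. Apply Hoeffding's inequality on the same net. Outside events with summable probabilities, this part differs from its mean by $o(n^{-1}\|m\|_1)+O(n^{-2})$, uniformly in $m$.

Now let $w=\kappa_H$ or $w=\kappa_H-\lambda_G$. The function $w$ is bounded, $\|w\|^2\le nM$, and $nM\to\infty$ uniformly. Hence $\int w^2\sigma(t)=\sigma\|w\|^2+o(nM)$. By (15) and the preceding bounds,
$$\|w\xi_1\|^2=\sigma n^{-1}\|w\|^2+o(M),\qquad \|w\xi_2\|^2=o(M),$$
where the second estimate uses $l_2/l_1\to0$. Also $\|w\xi_3\|^2\lesssim l_1^2n^{-2}\|w\|^2=o(M)$.

The triangle inequality gives $\|w\xi\|^2=\sigma n^{-1}\|w\|^2+o(M)$. The linear terms are $o(M)$ as in (9). This proves the required parts of Lemma 2(b), and part (c) follows as before.

The proof of Theorem 2 now applies with $h=(\sigma/n)^{1/(d+4)}$. Finally, $n^{2/(d+4)}\tilde H\to C$ means that $h^{-2}\tilde H\to\sigma^{-2/(d+4)}C$, which gives the limit $e(1/\sigma)$. □
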